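# EXACT CONFIDENCE SETS FOR THE SMOOTHING PARAMETER VIA RANDOMIZED GCV IN THE GAUSSIAN MODEL OF SPLINE SMOOTHING

Claude

*Autonomous unpublished manuscript*

**Abstract**

When fast randomized GCV is rerun on the same data with fresh Gaussian probes, the selected smoothing parameters scatter. For kernel regression, Girard (2010) showed that this scatter asymptotically understates, by a constant factor, the distance from the GCV choice to the loss-optimal parameter. We ask whether there is a quantity for which the scatter is exactly right.

Consider an unweighted spline-like smoother and its associated Gaussian model, with unknown noise variance. Among $N$ randomized GCV curves, the number that are rising at the true variance ratio is uniformly distributed, for every sample size and every design that identifies this ratio. This gives exact confidence sets. No other smooth penalization of the residual has this property in all designs. The percentile interval of the global minimizers need not be exact, but its coverage error is exponentially small in an explicit effective dimension.

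The same sets remain nearly valid for a deterministic regression function of any smoothness. For equispaced periodic cubic splines and infinitely many probes, the nominal 95% set covers an interior risk-optimal parameter with asymptotic probability at least 94.1%, provided the optimal degrees of freedom diverge and the optimal risk is $o(\sigma^2n^{-1/3})$.

Key words: $C_L$ criterion, Confidence distribution, Generalized cross-validation, Randomized trace, Smoothing spline, Variance component.

## 1. Introduction

A smoothing parameter chosen by generalized cross-validation (GCV, Craven and Wahba 1979) can vary widely from sample to sample, so one would like to report a range of plausible values. Nychka (1991) obtained such ranges by the bootstrap. Girard (1995, 2010) proposed to rerun the fast version of GCV (Girard 1989), in which a single random probe replaces the trace, and to inspect the resulting choices.

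For kernel regression, Girard (2010) proved that the conditional spread of these choices is asymptotically $\underline\kappa$ times the spread of the GCV choice about the loss-optimal parameter, with $\underline\kappa<1$. He then corrected this factor with a second, augmented randomization. Here we leave the simulation unchanged and ask what it measures exactly.

### 1.1. Setting and definitions

We observe $\mathbf y=\mathbf m+\boldsymbol\varepsilon$ in $\mathbb R^n$, with $\boldsymbol\varepsilon\sim\mathcal N(0,\sigma^2I)$. A *spline-like* smoother $A_h$, $h>0$, is the identity on a subspace $\mathcal X$. In a fixed orthonormal basis of $\mathcal X^\perp$, of dimension $d$, it is diagonal with entries

$$a_i(h)=\frac{\lambda_i}{\lambda_i+h},\qquad \lambda_i\ge0 .$$

We put $b_i=1-a_i$ and write $y_i,m_i,w_i$ for coordinates in this basis. Smoothing splines, ridge regression and mixed models with one variance component all have this form. Throughout, the $\lambda_i$ are not all equal.

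The *associated Gaussian model* (see Wahba 1985) leaves the component of $\mathbf m$ in $\mathcal X$ arbitrary. It takes the $m_i\sim\mathcal N(0,\sigma^2\lambda_i/h_*)$ independent of each other and of $\boldsymbol\varepsilon$. Then

$$z_i:=\sigma^{-1}b_i(h_*)^{1/2}y_i,\quad i\le d,\qquad\text{are independent }\mathcal N(0,1).\tag{1.1}$$

Both $\sigma$ and $h_*$ are unknown. Since $A_{h_*}\mathbf y$ is the best linear unbiased predictor of $\mathbf m$, the variance ratio $h_*$ is the ideal smoothing parameter in this model.

A *probe* is a vector $\mathbf w\sim\mathcal N(0,I)$ independent of $\mathbf y$. With ${}^{\rm R}t(h)=\langle\mathbf w,A_h\mathbf w\rangle/\langle\mathbf w,\mathbf w\rangle$, the randomized criteria are

$$n^{-1}\|(I-A_h)\mathbf y\|^2\;\Xi\big({}^{\rm R}t(h)\big).\tag{1.2}$$

GCV corresponds to $\Xi(t)=(1-t)^{-2}$. Up to a factor free of $h$, it equals

$$G_w(h)=\frac{\sum b_i^2y_i^2}{\big(\sum b_iw_i^2\big)^2}.$$

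A dot denotes differentiation in $\log h$, so that $\dot b_i=a_ib_i=-\dot a_i$. The *slope* of the criterion is

$$S_w(h):=\frac{\dot G_w}{2G_w}=\frac{\sum a_ib_i^2y_i^2}{\sum b_i^2y_i^2}-\frac{\sum a_ib_iw_i^2}{\sum b_iw_i^2}.\tag{1.3}$$

Evaluating it requires only $A_h\mathbf y$ and $A_h\mathbf w$.

We search over $H=[h_-,h_+]\subset(0,\infty)$, with $h_*$ in its interior. Let $\hat h_w$ be the global minimizer of $G_w$ on $H$ (the smallest one in case of ties). We call $G_w$ *unimodal* if it has only one local minimizer on $H$, endpoints included.

Given $N$ independent probes, let $R_N(h)$ be the number of them with $S_w(h)>0$. For an integer $1\le r\le N/2$, we consider three summaries of the simulation.

- The *percentile interval* $\mathcal I_{N,r}$ runs from the $r$th smallest to the $r$th largest of the $\hat h_w$.
- The *slope set* is $\mathcal C_{N,r}=\{h\in H: r\le R_N(h)\le N-r\}$.
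- The *envelope* $\mathcal E_{N,r}$ runs from the $r$th smallest of the $N$ leftmost local minimizers to the $r$th largest of the $N$ rightmost ones.

When all $N$ curves are unimodal, the three agree up to finitely many points.

### 1.2. Results and plan of the article

Sections 2–4 assume (1.1). Section 2 shows that the slope set has coverage exactly $1-2r/(N+1)$ and that the envelope has at least this coverage. Thus 39 runs of fast GCV give a valid 95% interval. The usual penalizations $\Xi$ are equivalent to second order (Härdle, Hall and Marron 1988), but only that of GCV is exact in all designs.

Sections 3 and 4 treat the percentile interval. Its coverage can be well below nominal when the data carry little information. We bound the error for every design. For equispaced periodic cubic splines with a fixed prior, it is $O(\exp(-cn^{1/4}))$, however wide $H$ is.

Section 5 takes $\mathbf m$ deterministic and bounds the coverage of the risk-optimal parameter from below. The bound is non-asymptotic for $C_L$ with known $\sigma$, and asymptotic for GCV with spline spectra. Section 6 gives a likelihood version, under (1.1), which is exact and whose asymptotic length is governed by the Fisher information.

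### 1.3. The underlying idea

Suppose that we could use the unobservable vector $\mathbf z$ of (1.1) as the probe. With $\sigma=1$ and $p_i=b_i(h_*)$, the Cauchy–Schwarz inequality gives

$$\Big(\sum b_iz_i^2\Big)^2=\Big(\sum b_iy_i\cdot p_iy_i\Big)^2\le\sum b_i^2y_i^2\,\sum p_i^2y_i^2,$$

with equality at $h=h_*$. So $h_*$ minimizes $G_z$. *The true parameter is itself a randomized GCV choice, made with a probe that has the same law as the simulated ones.* This does not make it exchangeable with the simulated choices, because $\mathbf z$ depends on $\mathbf y$. We shall see that its rank is nevertheless uniform when rank is read from the slopes.

### 1.4. Comparison with earlier work

Exact sets for a variance ratio have long been obtained by inverting tests: see Wald (1947), Harville and Fenech (1985), Lin and Harville (1991), and Crainiceanu and Ruppert (2004). Zhang, Ekvall and Molstad (2024) invert a score statistic after an eigendecomposition and obtain asymptotically uniform coverage, including at the boundary.

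Our rank argument is that of Monte Carlo tests (Barnard 1963). Solving an estimating equation against a simulated pivot is the method of Parzen, Wei and Ying (1994). For the related implicit bootstrap, Orso et al. (2024) prove second-order accuracy under regularity conditions. They prove exactness when a draw is a monotone function of one fixed scalar summary of the simulated noise.

Efron (2001) and Kou and Efron (2002) study the geometry behind the instability of exact $C_L$. Rohde and Dümbgen (2013) give confidence sets for the best of a family of projections, valid for every deterministic mean.

To our knowledge, it has not been noticed that unmodified fast GCV performs an exact test inversion. The characterization of its penalization, the exponential bounds for its global minimizer, and the bound for deterministic $\mathbf m$ also appear to be new.

## 2. The slopes give exact confidence sets

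For a vector $v$ with nonzero coordinates, let $Q_v(h)$ and $V_v(h)$ be the mean and variance of the numbers $a_i(h)$ under the weights

$$\pi_i^v(h)=b_iv_i^2\Big/\sum_l b_lv_l^2 .$$

**Theorem 2.1.** *Under (1.1), $R_N(h_*)$ is uniform on $\{0,\dots,N\}$, and $P(S_w(h_*)>0\mid\mathbf y)$ is uniform on $[0,1]$. Consequently*

$$P(h_*\in\mathcal C_{N,r})=1-\frac{2r}{N+1}\le P(h_*\in\mathcal E_{N,r}).$$

Proof: At $h_*$ we have $b_i^2y_i^2=\sigma^2b_iz_i^2$, so (1.3) becomes

$$S_w(h_*)=Q_z(h_*)-Q_w(h_*).$$

For any constant $c$, the quadratic form $\sum b_i(a_i-c)v_i^2$ is not identically zero. Hence $Q_z(h_*)$ and the $N$ variables $Q_w(h_*)$ are independent with a common continuous law. The two uniformity statements follow, and so does the coverage of the slope set.

A curve that is rising at $h_*$ has a local minimizer to the left of $h_*$. A curve that is falling there has one to the right. Thus $h_*\in\mathcal C_{N,r}$ almost surely implies $h_*\in\mathcal E_{N,r}$. ■

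When $\sigma$ is known, the same proof applies to the randomized Mallows criterion

$${\rm RCL}(h)=n^{-1}\|(I-A_h)\mathbf y\|^2+2\sigma^2n^{-1}\langle\mathbf w,A_h\mathbf w\rangle,$$

whose derivative at $h_*$ is a positive multiple of $\sum a_ib_i(z_i^2-w_i^2)$. Within the family (1.2), GCV is the only possibility.

**Theorem 2.2.** *Let $\Xi$ be positive and $C^1$ on $(0,1)$, and not a constant multiple of $(1-t)^{-2}$. For every $n\ge2$ there are a model (1.1) and an interval $H$ for which all three sets, built from (1.2), have coverage zero.*

Proof: Put $\psi(t)=(1-t)\Xi'(t)/(2\Xi(t))$. Half the logarithmic derivative of (1.2) is (1.3) with its second term multiplied by $\psi({}^{\rm R}t(h))$. By hypothesis, $\psi(t_0)\neq1$ for some $t_0\in(0,1)$.

Take $\mathcal X=\{0\}$, $h_*=1$, distinct $\lambda_i$ close to $t_0/(1-t_0)$, and $H$ short. Both ratios in (1.3), and ${}^{\rm R}t$, are weighted averages of the $a_i(h)$, so they are all close to $t_0$. The slope therefore has the sign of $1-\psi(t_0)$ throughout $H$, for all nonzero $\mathbf y$ and $\mathbf w$. The slope set is empty, and both intervals reduce to an endpoint of $H$. ■

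## 3. The randomized criterion is rarely multimodal

Define the effective dimension

$$J(h)=\min_c\sum b_i(a_i-c)^2=\sum a_i^2b_i-\frac{(\sum a_ib_i)^2}{\sum b_i}.$$

**Theorem 3.1.** *There are absolute constants $C,c>0$ such that, under (1.1),*

$$P(G_w\text{ is not unimodal on }H)\le C\Big(1+\log\frac{h_+}{h_-}\Big)\exp\Big(-c\min_HJ\Big).\tag{3.1}$$

We shall use Bernstein's inequality: for $v\sim\mathcal N(0,I)$,

$$P\Big(\Big|\sum\gamma_i(v_i^2-1)\Big|>x\Big)\le2\exp\Big(-\frac18\min\Big\{\frac{x^2}{\|\gamma\|^2},\frac{x}{\|\gamma\|_\infty}\Big\}\Big).\tag{3.2}$$

Proof: We show that, with the stated probability, $\dot S_w>0$ at every zero of $S_w$ in $H$. Then $S_w$ has at most one zero and $G_w$ is unimodal.

*Step 1: curvature at a stationary point.* Let $\tilde Q,\tilde V$ be the mean and variance of the $a_i$ under the weights $\tilde\pi_i\propto b_i^2y_i^2$. Thus $S_w=\tilde Q-Q_w$. Since $\dot\pi_i^v=\pi_i^v(a_i-Q_v)$ and $\dot{\tilde\pi}_i=2\tilde\pi_i(a_i-\tilde Q)$, we obtain

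$$\dot Q_v=2V_v-Q_v(1-Q_v),\qquad \dot{\tilde Q}=3\tilde V-\tilde Q(1-\tilde Q).\tag{3.3}$$

At a zero of $S_w$, therefore, $\dot S_w=3\tilde V-2V_w$.

With $s=h/h_*-1$, we have $b_i(h)/b_i(h_*)=1+sa_i(h)$. Hence

$$\tilde\pi_i=\pi_i^z\{1+u(a_i-Q_z)\},\qquad S_w=Q_z-Q_w+uV_z,\qquad u:=\frac{s}{1+sQ_z}.\tag{3.4}$$

In particular $\tilde\pi_i\ge(1-|u|)\pi_i^z$, which gives $\tilde V\ge(1-|u|)V_z$. At a zero of $S_w$ we also have $|u|V_z=|Q_z-Q_w|$. So at such a zero

$$\dot S_w\ge3V_z-2V_w-3|Q_z-Q_w|.\tag{3.5}$$

*Step 2: control at one point.* Fix $h_1\in H$ and a small $\eta>0$. At $h_1$, let $T=\sum b_i$, $\bar a=\sum a_ib_i/T$ and $V=J/T\le1$. By (3.2), outside an event of probability $12e^{-\eta^2J(h_1)/8}$, both $v=z$ and $v=w$ satisfy

$$\Big|\sum b_i(v_i^2-1)\Big|\le\eta T,\qquad\Big|\sum b_i(a_i-\bar a)^k(v_i^2-1)\Big|\le\eta J\quad(k=1,2).$$

Then, with absolute implied constants,

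$$V_z=V(1+O(\eta)),\qquad V_w=V(1+O(\eta)),\qquad Q_z-Q_w=O(\eta V).\tag{3.6}$$

*Step 3: propagation.* Write $V_v=\frac12\sum_{i,l}\pi_i^v\pi_l^v(a_i-a_l)^2$. Each nonzero term has logarithmic derivative

$$(a_i-Q_v)+(a_l-Q_v)-2(1-a_i-a_l),$$

so $|\dot V_v|\le4V_v$. By (3.3),

$$|\dot Q_z-\dot Q_w|\le2|V_z-V_w|+|Q_z-Q_w|.\tag{3.7}$$

Gronwall's inequality now extends (3.6), with the same $V$, to all $h$ with $|\log(h/h_1)|\le\eta$. For a sufficiently small absolute $\eta$, the right side of (3.5) is positive there. At most $1+\eta^{-1}\log(h_+/h_-)$ such neighbourhoods cover $H$. ■

Taking $v=(1,\dots,1)$ in Step 3, and using $0\le\dot T\le T$, also gives

$$|\dot J|\le5J.\tag{3.8}$$

## 4. Coverage of the percentile interval

Multimodality can matter, so Theorem 2.1 does not extend as it stands to global minimizers.

**Proposition 4.1.** *In (1.1), take $d=3$, $\lambda=(0,\delta^2,\delta^{-1})$, $h_*=1$ and $H=[\delta^2,2]$. Then*

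$$\liminf_{\delta\to0}P(\text{all }N\text{ choices }\hat h_w\text{ are below }h_*)\ge\frac1{N+1}\sum_{l=1}^{N+1}\frac1l .$$

For $N=39$ this exceeds 10.6%, against a nominal 2.5%.

Proof: Put $Z_1=z_2^2/z_1^2$ and $Z_2=z_3^2/(z_1^2+z_2^2)$, which are independent. Define $W_1,W_2$ in the same way from $\mathbf w$. Fix $\mathbf z,\mathbf w$, take $\sigma=1$, and let

$$f(x)=\frac{z_1^2+x^2z_2^2}{(w_1^2+xw_2^2)^2}.$$

As $\delta\to0$, we have $G_w\to f(1)$ uniformly on $[1,2]$, while $G_w(\ell\delta^2)\to f(\ell/(1+\ell))$ for each $\ell\ge1$. If $Z_1>W_1$, then $f'(1)>0$, so eventually $\hat h_w<1$.

Also $S_w(h)/\delta\to h^2Z_2-hW_2$ uniformly on $[1,2]$. So $Z_2>W_2$ leads to the same conclusion. By Fatou's lemma, the lower limit is at least $\int_0^1\!\int_0^1(1-xx')^N\,dx\,dx'$, which is the stated value. ■

The effect disappears exponentially fast as information grows. To remove the dependence on $H$ in (3.1), we use the following condition.

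**(M)** For every $h\in H$, at least half of the $b_i(h)$ are at least $\kappa\max_lb_l(h)$, where $0<\kappa\le1$.

It holds with $\kappa=1/2$ if $\operatorname{tr}A_h\le d/4$ on $H$. It holds for every $H$ if at least half of the $\lambda_i$ are at most $\min_l\lambda_l/\kappa$.

We also need a maximal inequality of a kind familiar for ordered smoothers (Kneip 1994, Bellec and Yang 2019).

**Lemma 4.2.** *Let $\gamma(\cdot)$ be a continuous, coordinatewise nondecreasing map from a compact interval to $[0,L]^d$. Let $v\sim\mathcal N(0,I)$, $\eta>0$ and $x\ge0$. Outside an event of probability $Ce^{-cx}$,*

$$\Big|\sum\gamma_i(s)(v_i^2-1)\Big|\le\eta(\|\gamma(s)\|^2+x)\quad\text{for all }s.$$

*The constants depend only on $L$ and $\eta$.*

Proof: Extend the curve by a segment so that it starts at $0$. If $0\le\gamma\le\gamma'$ coordinatewise, then $\|\gamma'-\gamma\|^2\le\|\gamma'\|^2-\|\gamma\|^2$. We may therefore index the sum as $X_\tau$, with $\tau=\|\gamma\|^2$, keeping it constant beyond the end of the curve. For an integer $l\ge0$, (3.2) gives

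$$P(|X_l|>\eta(l+x)/2)\le2e^{-c(l+x)}.$$

For $\rho\ge1$, each of the $2^k$ dyadic increments of level $k$ in $[l,l+1]$ exceeds $8\cdot2^{-k/2}(\rho+k)$ in absolute value with probability at most $2e^{-\rho-k}$. Summing over levels, the oscillation on $[l,l+1]$ is at most $C_0\rho$ outside an event of probability $Ce^{-\rho}$. After enlarging $C$, this holds for all $\rho\ge0$. Take $\rho=\eta(l+x)/(2C_0)$ and sum over $l$. ■

**Theorem 4.3.** *Assume (1.1). Let $\epsilon$ be the probability that $h_*-\hat h_w$ and $S_w(h_*)$ have different signs, and let $F=P(\hat h_w<h_*\mid\mathbf y)$. Then*

$$\Big|P(h_*\in\mathcal I_{N,r})-\Big(1-\frac{2r}{N+1}\Big)\Big|\le N\epsilon,\qquad\sup_{0\le\alpha\le1}|P(F\le\alpha)-\alpha|\le2\sqrt\epsilon .$$

*In every design, $\epsilon$ is bounded by the right side of (3.1). Under (M),*

$$\epsilon\le C\exp(-cJ(h_*)),\tag{4.1}$$

*with constants depending only on $\kappa$.*

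Proof: The first inequality follows from Theorem 2.1 and a union bound. Next, $F$ is within $\epsilon$ in $L^1$ of the uniform variable of that theorem, so Markov's inequality at level $\sqrt\epsilon$ gives the second. For a unimodal curve the two signs agree almost surely, which gives the bound (3.1).

For (4.1), write $J=J(h_*)$. By (3.8) and Theorem 3.1, $G_w$ is unimodal on $H\cap[h_*/2,2h_*]$ outside an event of probability $Ce^{-cJ}$. Call the other points of $H$ *far*. It remains to show that $G_w(h)>G_w(h_*)$ at all far points, outside an event of the same order.

*Step 1: normalization.* Put $p_i=b_i(h_*)$, numbered in decreasing order, and $T=\sum p_i$. Let $j$ be the first index with $\sum_{i\le j}p_i\ge T/2$. Both $\sum_{i<j}p_i$ and $\sum_{i>j}p_i$ are at most $T/2$. Since $j\le\lceil d/2\rceil$, condition (M) gives $b_j\ge\kappa b_1$ on $H$. It also gives $T\ge\kappa dp_j/2$.

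The criterion is unchanged when all the $b_i$ are multiplied by a common factor. We may thus replace $b_i$ by $p_jb_i/b_j=p_i+\beta_i$, where

$$\beta_i=\frac{s\,p_i(p_j-p_i)}{1+sp_i},\qquad s=\frac h{h_*}-1.$$

Then $|\beta_i|\le p_j/\kappa$. On each side of $h_*$, $\beta_i$ has constant sign and $|\beta_i|$ is nondecreasing in $|s|$. The desired inequality becomes

$$1+\frac{2\sum\beta_iz_i^2+\sum\beta_i^2z_i^2/p_i}{\sum p_iz_i^2}>\Big(1+\frac{\sum\beta_iw_i^2}{\sum p_iw_i^2}\Big)^2.\tag{4.2}$$

*Step 2: the deterministic margin.* Put

$$\Lambda=20/\kappa^3,\qquad q_i=\min(\beta_i^2/p_i,\ \Lambda p_j),\qquad D=\sum q_i .$$

At far points, $|s|/(1+sp_i)\ge1/2$. As $\Lambda p_j\ge p_i$, this yields $q_i\ge p_i(p_i-p_j)^2/4$. Hence

$$J/4\le D\le2\Lambda T/\kappa.$$

Moreover $\beta_i^2\le q_i\max(p_i,\kappa p_j/20)\le q_i$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_{i<j}\beta_i\Big)^2\le D\sum_{i<j}(p_i+\kappa p_j/20)\le0.6\,TD .$$

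The same bound holds for the sum over $i>j$, which has the opposite sign. So $\mu=\sum\beta_i/T$ and $\delta=D/T$ satisfy

$$\mu^2\le0.6\,\delta,\qquad\delta\le2\Lambda/\kappa.$$

*Step 3: fluctuations.* On each side of $h_*$, apply Lemma 4.2 with $x=J$ to the positive part of $\beta$, its negative part, and $q$. Their squared norms are at most $D$, $D$ and $\Lambda D$. Apply (3.2) to $p$. Outside an event of probability $Ce^{-cJ}$, for $v=z,w$ and all far $h$,

$$\sum\beta_iv_i^2=T(\mu+O(\eta\delta)),\qquad\sum q_iv_i^2=T\delta(1+O(\eta)),\qquad\Big|\sum p_iv_i^2-T\Big|\le\eta\sqrt{JT}.$$

The implied constants depend only on $\kappa$, and the last bound is at most $\eta T\min(1,2\sqrt\delta)$.

The left side of (4.2) is therefore at least $1+2\mu+\delta-O(\eta\delta)$. The right side is $1+2\mu+\mu^2+O(\eta\delta)$. Their difference is at least $(0.4-O(\eta))\delta$, which is positive for $\eta$ small enough in terms of $\kappa$. ■

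To interpret (4.1), consider sequences of smoothers with a spline spectrum.

**(S)** $n-d$ is bounded, and $\lambda_i=c_ne_{n,i}\,i^{-1/\nu}$ for a fixed $\nu\in(0,1)$. The $e_{n,i}$ are bounded away from $0$ and $\infty$, and tend to $1$ when $i\to\infty$ with $i/n\to0$.

Equispaced periodic splines penalizing the $k$th derivative satisfy (S) with $\nu=1/(2k)$, since their eigenvalue at frequency $j$ is proportional to $\sum_{l\in\mathbb Z}(j+ln)^{-2k}$ (Craven and Wahba 1979). Condition (S) implies (M) for every $H$.

If $\operatorname{tr}A_h\to\infty$ and $\operatorname{tr}A_h=o(n)$, the same is true of $\omega=(c_n/h)^\nu$. Dominated convergence then gives, for $k\ge1$ and $l\ge0$,

$$\frac1\omega\sum a_i^kb_i^l\to\int_0^\infty\frac{x^{l/\nu}\,dx}{(1+x^{1/\nu})^{k+l}}=\nu\,{\rm B}(l+\nu,k-\nu).\tag{4.3}$$

Thus $J(h)\asymp\operatorname{tr}A_h$. A fixed prior and noise level correspond to $c_n/h_*\asymp n$, and the coverage error is then $O(\exp(-cn^\nu))$.

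## 5. Little coverage is lost for a deterministic regression function

Now let $\mathbf m\in\mathbb R^n$ be fixed and arbitrary, with risk $M(h)=n^{-1}E\|A_h\mathbf y-\mathbf m\|^2$. Let $h_0$ be any stationary point of $M$ in the interior of $H$, for example an interior minimizer.

We use infinitely many probes. For $0<\alpha<1/2$, the slope set becomes

$$\mathcal C_\alpha=\{h\in H:\ \alpha\le P(\text{the randomized criterion is rising at }h\mid\mathbf y)\le1-\alpha\}.$$

Under (1.1) its coverage is exactly $1-2\alpha$. Put $\zeta=\Phi^{-1}(1-\alpha)$ and

$$K(h)=\sum a_i^2b_i^2,\qquad\Gamma(h)=\frac{\sum a_i^2b_i^4+\frac8{27}\sum a_i^2b_i}{K(h)},\qquad\theta(h)=\frac{n\dot M(h)}{2\sigma^2}.$$

The functions $K$ and $\Gamma$ do not involve $\mathbf m$.

**Theorem 5.1.** *Let $\sigma$ be known and let $\mathcal C_\alpha$ be built from RCL. For every spline-like smoother and every $\mathbf m$,*

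$$P(h_0\in\mathcal C_\alpha)\ge2\Phi\Big(\frac{\zeta}{\sqrt{\Gamma(h_0)}}\Big)-1-\frac{C_\alpha}{\sqrt{K(h_0)}},$$

*where $C_\alpha$ depends only on $\alpha$. At any $h$ where $\theta^2\ge8K/\alpha$,*

$$P(h\in\mathcal C_\alpha)\le\frac{8K\Gamma}{\theta^2}+\frac3{|\theta|}.$$

The second bound shows that the set excludes parameters at which the risk is steep.

Proof: Take $\sigma=1$. The criterion is rising at $h$ exactly when $Y>W$, where

$$Y=\sum a_ib_i^2y_i^2,\qquad W=\sum a_ib_iw_i^2 .$$

We have $\operatorname{var}W=2K$ and

$$EY-EW=\sum a_ib_i^2m_i^2-\sum a_i^2b_i=\theta .$$

Since $a(1-a)^2\le4/27$ on $[0,1]$,

$$\operatorname{var}Y=2\sum a_i^2b_i^4+4\sum a_i^2b_i^4m_i^2\le2K\Gamma+\tfrac{16}{27}\theta.\tag{5.1}$$

At $h_0$ we have $\theta=0$, so stationarity alone bounds the contribution of the signal.

By Chebyshev's inequality, $h\in\mathcal C_\alpha$ forces $|Y-EW|\le\sqrt{2K/\alpha}$. If $\theta^2\ge8K/\alpha$, this in turn forces $|Y-EY|\ge|\theta|/2$. Chebyshev's inequality and (5.1) give the second assertion.

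For the first, we use the following inequality of Nagaev (1965). If $X_1,\dots,X_L$ are i.i.d. and centered, with total variance $v$, then

$$\Big|P\Big(\sum X_l\le x\Big)-\Phi(x/\sqrt v)\Big|\le\frac{C\sum E|X_l|^3}{(\sqrt v+|x|)^3}.$$

Let $X$ be $Y$ or $W$, and let $v$ be its variance. It is a combination, with coefficients in $[0,1]$, of independent and possibly noncentral $\chi_1^2$ variables. Its third cumulant is therefore at most $6v$. For every $L$, it is also distributed as a sum of $L$ i.i.d. nonnegative terms. Since $|x|^3=x^3+2x_-^3$, their centered absolute third moments add up to at most $6v+2(EX)^3/L^2$. Letting $L\to\infty$ gives

$$|P(X-EX\le x)-\Phi(x/\sqrt v)|\le\frac{C}{\sqrt v+|x|}.\tag{5.2}$$

We may assume that $K=K(h_0)$ is large in terms of $\alpha$. By (5.2) for $W$, there is a constant $C'_\alpha$ such that $h_0\in\mathcal C_\alpha$ whenever

$$|Y-EY|\le x:=\zeta\sqrt{2K}-C'_\alpha .$$

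By (5.1) and (5.2) for $Y$, this event has probability at least $2\Phi(x/\sqrt{2K\Gamma})-1-2C/x$. Because $u\Phi'(u)$ is bounded, replacing $x$ by $\zeta\sqrt{2K}$ changes this bound by $O_\alpha(K^{-1/2})$, uniformly in $\Gamma$. ■

**Corollary 5.2.** *Assume (S). Consider any sequence of deterministic means with $\operatorname{tr}A_{h_0}\to\infty$ and $\operatorname{tr}A_{h_0}=o(n)$. For the set built from RCL,*

$$\liminf P(h_0\in\mathcal C_\alpha)\ge2\Phi\big(\zeta/\sqrt{\Gamma_\nu}\big)-1,\qquad\Gamma_\nu=\frac{(2+\nu)(3+\nu)}{20}+\frac8{9(1+\nu)}\le\frac{107}{90}.$$

*The same holds for the set built from GCV, with $\sigma$ unknown, if in addition $M(h_0)\sqrt{\operatorname{tr}A_{h_0}}=o(\sigma^2)$.*

Under (S), the condition $M(h_0)=o(\sigma^2n^{-1/3})$ implies both upper restrictions, because $\operatorname{tr}A_{h_0}=O(1+nM(h_0)/\sigma^2)$.

Proof: By (4.3), $K(h_0)\to\infty$ and $\Gamma(h_0)\to\Gamma_\nu$. The function $\Gamma_\nu$ is convex in $\nu$, with values $107/90$ at $0$ and $47/45$ at $1$. This proves the statement for RCL.

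For GCV, take $\sigma=1$. The curve is rising when $dY/Y_0>dW/W_0$, where $Y_0=\sum b_i^2y_i^2$ and $W_0=\sum b_iw_i^2$. By (4.3), $\sum a_i\asymp K\le nM(h_0)$. Computing means and variances gives

$$Y_0/d,\ W_0/d=1+O_P(M(h_0)+n^{-1/2}),\qquad Y,\ W=O_P(K).$$

The normalizations therefore change $Y$ and $W$ by $o_P(\sqrt K)$. Since $W$ is asymptotically normal, they change its $\alpha$ and $1-\alpha$ quantiles by $o(\sqrt K)$. The last paragraph of the previous proof then applies with $x=(\zeta-\eta)\sqrt{2K}$, for any small fixed $\eta>0$, up to an event of vanishing probability. ■

| Spline | Linear | Cubic | Quintic | Any order |
|---|---|---|---|---|
| $\nu$ | 1/2 | 1/4 | 1/6 | |
| $\Gamma_\nu$ | 1.030 | 1.077 | 1.105 | $\le1.189$ |
| Coverage at least | 94.6% | 94.1% | 93.7% | 92.7% |

Table 5.1. The asymptotic bound of Corollary 5.2 at nominal level 95%.

The variance bound (5.1) is an equality when the signal lies on eigenvectors with $a_i=1/3$.

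## 6. A likelihood version

Under (1.1), one may prefer the restricted likelihood to GCV. Replacing its log-determinant by a one-probe estimate gives

$$L_w(h)=\log\sum b_iy_i^2-\frac{\sum w_i^2\log b_i}{\sum w_i^2},\qquad\dot L_w=\frac{\sum a_ib_iy_i^2}{\sum b_iy_i^2}-\frac{\sum a_iw_i^2}{\sum w_i^2}.$$

The slope again needs no eigendecomposition. Stochastic scores of this kind are usually averaged over probes (Stein, Chen and Anitescu 2013). Here each probe is used separately.

Put $J_0(h)=\min_c\sum(a_i-c)^2$. The Fisher information for $\log h$, with $\sigma$ unknown, is $J_0/2$.

**Theorem 6.1.** *Assume (1.1), and build the three sets from $L_w$. Theorems 2.1 and 3.1 hold with $J_0$ in place of $J$. Suppose further that the resulting bound (3.1) tends to zero and that $h_*/h_-$ and $h_+/h_*$ stay bounded away from $1$. Then, for fixed $N$ and $r$, the length of $\mathcal I_{N,r}$ on the $\log h$ scale, multiplied by $\sqrt{J_0(h_*)/2}$, converges in law to $Z_{(N+1-r)}-Z_{(r)}$. Here the $Z_{(l)}$ are the order statistics of $N$ independent standard normal variables.*

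As $N\to\infty$ with $r/N\to\alpha$, this limit tends to $2\zeta$, the value for the usual likelihood-based normal interval.

Proof: Redefine $\pi_i^v\propto v_i^2$, $\tilde\pi_i\propto b_iy_i^2$ and $S_w=\dot L_w$. Again $S_w(h_*)=Q_z-Q_w$, so the proof of Theorem 2.1 applies.

In (3.3), the coefficients 2 and 3 become 1 and 2. Identity (3.4) is unchanged, and (3.5) becomes

$$\dot S_w\ge2V_z-V_w-2|Q_z-Q_w|.$$

Step 2 holds with the weights $b_i$ replaced by $1$, and the inequalities of Step 3 remain true. This proves the analogue of Theorem 3.1.

For the length, apply Steps 2 and 3 at $h_1=h_*$ with $\eta=J_0(h_*)^{-1/4}$. By (3.4), (3.6) and (3.7), with probability tending to one,

$$S_w(h_*e^t)=S_w(h_*)+Vt(1+O(\eta))\qquad\text{for }|t|\le\eta,$$

where $V=J_0/d$. Since $S_w(h_*)/V=O_P(J_0^{-1/2})=o_P(\eta)$, unimodality gives

$$\log\frac{\hat h_w}{h_*}=\frac1{J_0}\sum(a_i-\bar a)(w_i^2-z_i^2)+o_P(J_0^{-1/2}).$$

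The term in $\mathbf z$ is common to all probes and cancels in the length. By Lyapunov's theorem, the independent terms in $\mathbf w$ are asymptotically normal with variance $2/J_0$. ■

## 7. Discussion and further remarks

In practice, one should record the slopes, or all local minimizers, of the simulated curves. If every curve is unimodal, the percentile interval already coincides with the exact set. Otherwise the envelope keeps the guarantee of Theorem 2.1.

**Remark 7.1.** *Other smoothers.* The uniformity in Theorem 2.1 uses only a fixed orthonormal eigenbasis and model (1.1). It holds for any positive $C^1$ functions $b_i$, on replacing $a_i$ in (1.3) by $\dot b_i/b_i$, provided these are not all equal at $h_*$. This includes smooth symmetric periodic kernel smoothers on a regular grid, under the corresponding model.

**Remark 7.2.** *Limitations.* Our targets are $h_*$ and $h_0$. The minimizer of the realized loss has additional variability, which is what the augmented randomization of Girard (2010) addresses. Exactness uses Gaussian data and probes, and we have not extended it to locally weighted criteria. For deterministic $\mathbf m$ we have not bounded the probability of multimodality, so Section 5 makes no claim about the percentile interval.
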